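# The Approximation Threshold for Implementing Optimal Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company has to approach new prices gradually: no customer in its target market may see her bill grow by more than a factor $1+\delta$ per period. Berger, Grigoriev and van Loon asked how to maximize the revenue collected on the way. We determine how well this can be done when the number of item types is part of the input. Suppose that the new prices are optimal, that the target customers can afford the current prices, and that the largest factor by which one of their bills must grow is $q>1$. Then moving along a straight line earns at least a fraction $(q-1)/(q\ln q)$ of the optimum. For every rational $q>1$, approximating the optimal revenue within any better constant is PSPACE-hard when $\delta$ and the horizon are given in binary. For fixed $\delta$, $q$ and horizon, we give a sharper guarantee and prove that improving on it is NP-hard. The exact problem with a binary horizon is NEXP-complete. Finally, under the same assumptions, the worst-case ratio of myopic local search is linear in $q$.

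**Keywords:** Pricing problems, hardness of approximation, computational complexity, local search

## 1 Introduction

We study the model of Berger, Grigoriev and van Loon [3]. There are $m$ item types in unlimited supply and a set $J$ of single-minded customers. At prices $p\in\mathbb R^m_+$, the contract price, or *bill*, of customer $j$ is

$$p(j)=d_{j0}+d_{j1}p_1+\dots+d_{jm}p_m .$$

All coefficients are nonnegative, and $d_{j0}$ is her *fixed charge*. She *wins* and pays her bill if it is at most her valuation $b_j$. Otherwise she pays nothing. Let $\Pi(p)$ be the total payment.

The company wants to replace the current prices $p^0$ by $p^*$. The winners at $p^*$ form the *target market* $W^*$. Let $\delta>0$ and $\gamma=1+\delta$. An *implementation* with horizon $N$ is a sequence $p^0,p^1,\dots,p^N$ with the following two properties.

**Constraint 1** $\quad p^t(j)\le\gamma\,p^{t-1}(j)$ for all $j\in W^*$ and $t=1,\dots,N$.

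**Constraint 2** $\quad p^N=p^*$.

Write $\Pi^t=\Pi(p^t)$ and $\Pi^*=\Pi(p^*)$. Two problems are posed in [3].

*Problem 1.* Find an implementation with the smallest horizon.

*Problem 2.* For a given feasible horizon $N$, find an implementation that maximizes $\sum_{t=0}^N\Pi^t$.

We assume that $p^0(j)>0$ for all $j\in W^*$, and set $q=\max_{j\in W^*}p^*(j)/p^0(j)$. The answer to Problem 1 is $t_q=\max\{1,\lceil\log_\gamma q\rceil\}$; see [3].

Our subject is Problem 2, whose optimal value we denote by OPT. All data, including $N$, are rational numbers in binary. To *approximate OPT within a factor $\alpha$* is to compute a number between $\mathrm{OPT}/\alpha$ and OPT.

The case of most interest is that of a company which has already found its best prices.

**Definition 1.** An instance is *regular* if $p^*$ maximizes $\Pi$, every customer in $W^*$ wins at $p^0$, and $q>1$.

The last condition only excludes a trivial case, since for $q\le1$ the optimal prices can be charged at once.

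### 1.1 Related work

Berger, Grigoriev and van Loon [3] solve Problem 1 by the *straight line algorithm*, which follows the segment from $p^0$ to $p^*$ as fast as allowed. For Problem 2 they give a dynamic program, an integer program and a local search algorithm. They leave the performance of local search open, and they prove no lower bounds.

Maximizing $\Pi$ takes polynomial time for constant $m$; see [3, 11]. In general it is hard to approximate [4, 6, 8]. These hardness results do not apply to regular instances, where a maximizer is part of the input. We do borrow from [4, 6] the idea of placing customers at widely separated scales.

A horizon in binary is known to cause hardness in other models. Finding an optimal first action in a Markov decision process is EXPTIME-complete [2], and computing the average arrival time of an earliest arrival flow is NP-hard [9]. Both results concern exact solutions. Condon et al. [7] use interactive proofs to show that certain stochastic problems are PSPACE-hard to approximate. Problem 2 has neither chance nor an adversary, and in our reduction the passage of time supplies the coins. We also use the linear relaxation of parity-check codes of Feldman, Wainwright and Karger [10], and the encoding of Turing machines by piecewise affine maps [12].

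### 1.2 Our results

For $q>1$ and $N\ge t_q$, define

$$g_t=\min\{q,\gamma^t\},\qquad S=\sum_{t=0}^N\frac{g_t}{q},\qquad \rho=\frac{N+1/q}{S},\qquad \rho_\infty=\frac{q\ln q}{q-1}.$$

On regular instances, the straight line algorithm is within a factor $\rho\le\rho_\infty$ of the optimum (Theorem 1). Local search does better in the experiments of [3], but its worst-case ratio over all horizons lies between $q/(1+2\delta)$ and $q$ (Theorem 2).

Our main result is that both guarantees of the straight line are exact thresholds when $m$ is part of the input.

- For every fixed $\delta$, $q$ and $N$, any factor below $\rho$ is NP-hard on regular instances, even without fixed charges (Theorem 3). For example, $\delta=0.05$, $q=1.05^{31}$ and $N=31$ give $\rho\approx1.88$.
- For every fixed $q$, with $\delta$ in the input, any factor below $\rho_\infty$ is PSPACE-hard on regular instances with $N=t_q$ (Theorem 4).

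We also prove that the decision version of Problem 2 is NEXP-complete, with hardness already on regular instances (Theorem 5). Theorems 4 and 5 use fixed charges and an exponentially small $\delta$.

## 2 Performance guarantees

Constraint 1 says that $p^t(j)/\gamma^t$ is nonincreasing in $t$. Since $g_t\le\gamma g_{t-1}$, we have the following sufficient condition:

$$\text{if } p^t(j)/g_t \text{ is nonincreasing in } t, \text{ then Constraint 1 holds for } j. \tag{1}$$

### 2.1 Straight line

The straight line algorithm charges $p^t=p^0+\frac{g_t-1}{q-1}(p^*-p^0)$. In particular, it stays at $p^*$ from period $t_q$ onwards.

**Theorem 1.** *On a regular instance, the straight line algorithm earns at least $\mathrm{OPT}/\rho$. Moreover, $\rho\le\rho_\infty$.*

*Proof.* For $j\in W^*$, let $\kappa_j=(p^*(j)/p^0(j)-1)/(q-1)\le1$. Then

$$\frac{p^t(j)}{g_t}=p^0(j)\Big(\frac{1-\kappa_j}{g_t}+\kappa_j\Big)$$

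is nonincreasing and ends at $p^*(j)/q$. So the sequence is feasible by (1), and $p^t(j)\ge g_tp^*(j)/q$. Customer $j$ wins at both ends of the segment, and hence on all of it. Therefore $\Pi^t\ge g_t\Pi^*/q$ for every $t\ge 0$.

Since $p^*$ is optimal, $\mathrm{OPT}\le\Pi^0+N\Pi^*$. The ratio is thus at most

$$\frac{\Pi^0+N\Pi^*}{\Pi^0+(S-1/q)\Pi^*}.$$

As $N\ge S-1/q$, this expression is nonincreasing in $\Pi^0$. At the lower bound $\Pi^0=\Pi^*/q$ it equals $\rho$.

The function $\min\{q,\gamma^t\}$ of the real variable $t$ is nondecreasing. Its average over $[0,\log_\gamma q]$ is $(q-1)/\ln q$, so its average over $[0,N]$ is at least that. Hence $S-1/q\ge N/\rho_\infty$. Together with $\rho_\infty\ge1$, this gives $\rho\le\rho_\infty$. □

Without fixed charges, the factor $\rho_\infty$ can be reached even if some target customers lose at $p^0$. The prices $p^t=g_tp^*/q$ for $t\ge1$ are then feasible and earn at least $g_t\Pi^*/q$.

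### 2.2 Local search

Following the description in Section 1.2 and Example 1 of [3], local search chooses in every period a vector of maximum revenue among those allowed by Constraint 1. It does not enforce Constraint 2.

**Theorem 2.** *On a regular instance, local search earns at least $\mathrm{OPT}/q$. For every $q>1+2\delta$, there is a regular instance with one item type and two customers on which its ratio tends to $q/(1+2\delta)$ as $N\to\infty$.*

*Proof.* Keeping the prices is always allowed. So every period yields at least $\Pi^0\ge\Pi^*/q$, which proves the first claim.

For the second claim, take a customer with bill $p$ and valuation $q$, and a customer with bill $2\delta p$ and valuation $2\delta$. Let $p^0=1$ and $p^*=q$. The instance is regular. Price 1 yields $1+2\delta$, lower prices yield less, and prices in $(1,\gamma]$ yield at most $1+\delta$. Local search therefore never moves, while $\mathrm{OPT}/N$ tends to $q$. □

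## 3 Improve on the straight line

We need markets in which large revenues in the intermediate periods are hard to detect, although $p^*$ is known to be optimal. One construction serves for both lower bounds. Throughout this section, let

$$s_t=1-1/g_t,\qquad s^*=1-1/q .$$

### 3.1 A market for Boolean tests

A set of Boolean literals is *consistent* if it contains no literal $\ell$ together with its negation $\bar\ell$. A *term* is a nonempty consistent set. Two terms *conflict* if their union is inconsistent. A *test* is a nonempty list of pairwise conflicting terms. A consistent set $\Lambda$ *passes* a test if it contains one of its terms. We identify a truth assignment with its set of true literals.

Suppose that $G$ tests are given, and let $\operatorname{pass}(\Lambda)$ be the number of them that $\Lambda$ passes. Fix rational constants $q>1$, $\varepsilon\in(0,1)$ and $\kappa>0$, and let $H=\lceil q/\varepsilon\rceil$.

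Introduce new variables $\omega_1,\dots,\omega_{H-1}$. For every test, every term in it and every $h\in\{1,\dots,H-1\}$, create an *offer* $v$ of that test, with *level* $\lambda_v=h/H$. The offer consists of the term, the literal $\omega_h$, and the literals $\bar\omega_{h'}$ for $h'\ne h$. Any two offers of the same test conflict.

Let $L$ be the number of literals, including the new ones. Set $\beta=L+3$ and $F=\beta/\kappa$. By repeating all tests equally often, which does not change $L$, we may assume that

$$F+3\beta\le\varepsilon G. \tag{2}$$

Number the offers $v=1,\dots,V$, and take an integer $M\ge V(L+4)$.

We name item types by their prices. There are items $y$ and $y_0$, an item $x_v$ for each offer, and an item $a_\ell$ for each original literal. Put $a_\ell=0$ for the new literals, and abbreviate $z_\ell=a_\ell+\sum_{v\ni\ell}x_v$. The customers are as follows.

| Customer | Bill | Valuation |
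|---|---|---|
| one per test | $y+\sum_{v\text{ of this test}}\lambda_vx_v$ | $1$ |
| one per offer $v$ | $(1-\lambda_v)\big(x_v+M^v(y+\sum_{\ell\in v}z_{\bar\ell})\big)$ | $1-\lambda_v$ |
| first anchor | $Fy_0+\beta y$ | $F+\beta$ |
| second anchor | $\beta y_0$ | $\beta$ |

The encoding length is polynomial in the size of the tests and in $\log M$. Both $p^0$ and $p^*$ have $y_0=1$ and all $x_v=0$. They have $y=1/q$ and $y=1$, respectively.

The prices $a_\ell$ in $p^0$ and $p^*$ are specified later. We also allow further item types, and write $a$ for the vector of their prices together with the $a_\ell$. Finally, we allow *auxiliary customers*. Their bills depend only on $a$, their valuations sum to at most 1, and they satisfy

$$0<p^0(j)\le p^*(j)=b_j\le q\,p^0(j). \tag{3}$$

**Lemma 1.** *The instance is regular, with parameter $q$. To every price vector $p$ one can assign a consistent set $\Lambda(p)$, with $\Lambda(p^*)=\emptyset$, such that $a_{\bar\ell}\le1/M$ for all $\ell\in\Lambda(p)$ and every implementation satisfies*

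$$\Pi^t\le Gg_t/q+\operatorname{pass}(\Lambda(p^t))+\varepsilon G. \tag{4}$$

*Proof.* Fix $p$. If offer $v$ wins, then

$$x_v\le1,\qquad M^vy\le1,\qquad M^vz_{\bar\ell}\le1\quad\text{for all }\ell\in v. \tag{5}$$

Call a winning offer *active* if $x_v>1/M$. By (5), every offer $v'$ that conflicts with a winning offer has $x_{v'}\le1/M$. Hence active offers do not conflict, and each test has at most one. Let $\Lambda(p)$ be their union. It is consistent, it satisfies the bound on $a_{\bar\ell}$ by (5), and there are at most $\operatorname{pass}(\Lambda(p))$ active offers.

Next we bound the payments of the other offers. If $z$ is one of the $L+1$ numbers $y$ and $z_\ell$, then $M^vz\in(1/M,1]$ holds for at most one $v$. The at most $L+1$ offers arising in this way pay at most 1 each. By (5), any other inactive winner pays at most $(L+2)/M\le1/V$. So the inactive offers pay at most $L+2$ in total.

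At $p^*$, all offers lose and every other customer pays her full valuation. Thus a vector at which no offer wins earns at most $\Pi^*$.

Now suppose that some offer wins, so that $y\le1/M$. The anchors together pay at most $F+\beta+\beta/M$. This is immediate if $y_0\le1$, and otherwise the second anchor loses. If a test with $k$ offers has an active offer $v$, then its test customer pays at most $\lambda_v+k/M$, and $v$ pays at most $1-\lambda_v$. So the test customers and active offers together pay at most $G+V/M$. Apart from the auxiliary customers, the revenue is at most

$$G+F+\beta+(L+2)+(V+\beta)/M\le G+F+2\beta,$$

which is what these customers pay at $p^*$. The auxiliary customers cannot pay more than they do at $p^*$. Hence $p^*$ is optimal.

All target customers win at $p^0$. Their ratios $p^*(j)/p^0(j)$ are at most $q$, with equality for the test customers. This proves the first assertion.

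By Constraint 1, a test customer pays at most $g_t/q$ in period $t$. Each active offer pays at most 1. All remaining customers together pay at most $F+2\beta+(L+2)+1=F+3\beta$. Now (4) follows from (2). □

**Lemma 2.** *Let $a^0,\dots,a^N$ lead from the $a$-part of $p^0$ to that of $p^*$ and satisfy Constraint 1 for the auxiliary customers. Call a period $t\ge1$* solved *if $s_t\le s^*-\kappa$ and some truth assignment passes all tests and has $a^t_\ell=0$ for each of its false literals $\ell$. Then the sequence extends to an implementation with $\Pi^t\ge(1-\varepsilon)G$ in all solved periods and in all periods $t\ge t_q$.*

*Proof.* For $t\ge1$, set

$$\theta_t=\max\{0,\,1-(s^*-s_t)/\kappa\},\qquad \lambda=\frac{\min\{H-1,\lceil Hg_t/q\rceil\}}{H}.$$

Choose one offer of level $\lambda$ in every test. In a solved period, choose offers whose terms are satisfied by the assignment. Charge $y_0=1$ and $y=\theta_tg_t/q$. Charge $x_v=(1-\theta_t)g_t/(q\lambda)$ for the chosen offers and $x_v=0$ for the others.

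Every test customer now has bill $g_t/q$, and the second anchor has a constant bill. The bill of the first anchor is

$$g_t\big(F(1-s_t)+\beta\theta_t/q\big),$$

where $\theta_0=1$. The expression in parentheses is nonincreasing because $F=\beta/\kappa$. Offers are not in the target market, so Constraint 1 holds by (1). For $t\ge t_q$ we have $\theta_t=1$, which gives Constraint 2 and $\Pi^t\ge G$.

In a solved period we have $y=0$, and $z_{\bar\ell}=0$ for every literal $\ell$ of a chosen offer. If $g_t/q\le\lambda$, then the chosen offer $v$ of a test wins. Together with the test customer it pays

$$x_v=\frac{g_t}{q\lambda}\ge1-\frac1{H\lambda}\ge1-\frac qH\ge1-\varepsilon .$$

Otherwise, the test customer alone pays $g_t/q>1-1/H\ge1-\varepsilon$. □

### 3.2 Fixed horizon

**Theorem 3.** *Fix rationals $\delta>0$ and $q>1$, a horizon $N\ge t_q$, and a constant $1\le\alpha<\rho$. Approximating OPT within a factor $\alpha$ is NP-hard on regular instances with these parameters, even without fixed charges.*

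*Proof.* By the PCP theorem [1], there is a constant $c<1$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a fraction $c$ of the clauses.

Choose $\nu$ with $c^\nu\le\varepsilon$. For every $\nu$-tuple of clauses, form a test whose terms are the assignments to its variables that satisfy all $\nu$ clauses. We may assume that each test is nonempty, since otherwise the formula is recognizably unsatisfiable. Build the market with $\kappa=s^*-s_{t_q-1}>0$, with $a=0$ in $p^0$ and $p^*$, and without auxiliary customers.

If the formula is satisfiable, keep $a^t=0$ throughout. All periods $1\le t<t_q$ are solved, and $\Pi^0\ge G/q$. Lemma 2 gives

$$\mathrm{OPT}\ge(1-\varepsilon)G(N+1/q).$$

In the other case, every consistent set passes at most $\varepsilon G$ tests. By (4) and $S\ge(N+1)/q$,

$$\mathrm{OPT}\le GS+2\varepsilon G(N+1)\le(1+2\varepsilon q)GS.$$

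The ratio of the two bounds exceeds $\alpha$ for small $\varepsilon$. □

### 3.3 Implementation in minimal time

With a long horizon, the market can play an interactive proof. The binary digits of $s_t$ serve as the verifier's coins, and certain prices serve as the prover's answers. Constraint 1 lets an answer follow the earlier coins, which change slowly, but not the later ones, which change quickly. The company could break the link between time and coins by making a single digit fractional. An error-correcting code ensures that it then fails almost all tests.

We use three known results.

**Fact 1** (Shamir [14], with public coins and perfect completeness). For every language in PSPACE and every $\varepsilon>0$, a word can be mapped in polynomial time to a Boolean circuit $\Phi(u_1,r_1,\dots,u_R,r_R)$ with the following property. A *strategy* chooses each bit $u_i$ as a function of $r_1,\dots,r_{i-1}$. If the word is in the language, some strategy gives $\Phi=1$ for all $r$. Otherwise, every strategy gives $\Phi=1$ for at most a fraction $\varepsilon$ of all $r$.

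Single bits alternate here because dummy rounds may be inserted.

**Fact 2** (Capalbo et al. [5]). There are constants $\eta>0$ and $\Delta$ with the following property. In time polynomial in $k_0$, one can construct at most $k/2$ parity checks on $k\ge2k_0$ bits, each involving at most $\Delta$ bits, such that every nonempty set of at most $\eta k$ bits meets some check in exactly one bit.

To obtain this form, take their expander with constant left degree $d$, at most $k/4$ right vertices and expansion above $d/2$. Then split large checks into pieces of at most $4d$ bits.

**Fact 3** (see [13, Chapter 10]). There is a polynomial $f$ with the following property. If a point violates each inequality of a rational linear system of encoding length $l$ by at most $\zeta\le2^{-f(l)}$, then the system has a solution within $\ell_\infty$-distance $2^{f(l)}\zeta$ of that point.

Indeed, the least possible violation is the value of a linear program, so it is either zero or at least inverse exponential. The distance is then controlled by Hoffman's bound.

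**Theorem 4.** *Fix a rational $q>1$ and a constant $1\le\alpha<q\ln q/(q-1)$. Approximating OPT within a factor $\alpha$ is PSPACE-hard on regular instances with this $q$, with $\delta$ in the input, and with $N=t_q$.*

*Proof.* Let $\varepsilon$ be a small constant. Constants hidden in $O(\cdot)$ depend only on $q$. Take $\Phi$ from Fact 1, written with AND and NOT gates. Let $w$ be the least integer with $48R\,2^{-w}\le\varepsilon$, and set $D=Rw$.

*A polytope.* Apply Fact 2 with $k_0=R+D$. The resulting code has dimension at least $R+D$. By Gaussian elimination we find $R+D$ positions on which the codewords take all possible values. Name these positions $u_1,\dots,u_R$ and $c_1,\dots,c_D$, and put $r_i=c_{iw}$.

Define a polytope $Q$ by the following coordinates and conditions.

- Each of the $k$ code bits has a coordinate in $[0,1]$. The bits of each check lie in the convex hull of the 0/1 vectors of even weight.
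- Each gate of $\Phi(u,r)$ has a coordinate. Its inputs and output lie in the convex hull of its truth table. The output of $\Phi$ is called $o$.
- Each code bit, and $o$, has a complementary coordinate equal to one minus its value.
- A coordinate $\sigma$ satisfies $0\le\sigma-\sum_{i=1}^D2^{-i}c_i\le2^{-D}$.

If all bits of a check but one are integral, then parity determines the last one, and it is integral too. Fact 2 therefore gives:

$$\text{a point of } Q \text{ with at most } \eta k \text{ fractional code bits has none.} \tag{6}$$

At such a point, $o=\Phi(u,r)$.

Add slack coordinates to turn the inequalities into equations, and one more to make the sum of all coordinates constant. Adding multiples of that last equation to the others gives $Q=\{a\ge0:Aa=e\}$ with $A\ge0$ and $e>0$.

For $s\in[0,1)$ and $u\in[0,1]^R$, we choose a point $\psi(s,u)\in Q$ with $\sigma=s$ and the given $u$. For Boolean $u$, let $c$ be the first $D$ binary digits of $s$, extend $(u,c)$ to a codeword, and evaluate the gates. For other $u$, take a convex combination of these points.

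*The instance.* The Boolean variables are the code bits and $o$. Choose $\nu$ with $(1-\eta)^\nu\le\varepsilon$. For every $\nu$-tuple of code bits, form a test. Its terms are all assignments to these bits, each extended by the literal $o$.

Build the market of Section 3.1 with $\kappa=\varepsilon$. The vector $a$ has the coordinates of $Q$, and the items $a_\ell$ are the code bits, $o$ and their complements. Let

$$a^0=\psi(0,0),\qquad a^*=q\,\psi(s^*,0),\qquad C_i=2^{iw-3}.$$

There are three kinds of auxiliary customers:

- a *row customer* with bill $A_ia$ for each row $A_i$ of $A$;
- a *clock customer* with bill $1+a_\sigma$;
- two *speed customers* with bills $C_i+a_{u_i}$ and $C_i+a_{\bar u_i}$ for each $i\le R$.

Their valuations are their bills at $a^*$. Condition (3) holds, and the row and clock customers have ratio exactly $q$. We scale these bills and valuations by a common factor so that the valuations sum to 1. This does not affect Constraint 1, so we omit the factor below.

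Finally, choose large integers $M$ and $N$ and a rational $\delta$ with $q^{1/N}\le1+\delta<q^{1/(N-1)}$. Then $N=t_q$. We require that $\delta\le\min\{\varepsilon,2^{-D-3}\}$. We also require that Fact 3, applied with $\zeta=\max\{\delta\|e\|_\infty,1/M\}$, gives a distance of at most $2^{-D-3}$ for every system obtained from $Q$ by setting some coordinates to zero. Since $Q$ does not depend on these numbers, polynomially many bits suffice for them.

For $1\le t<N$ we have $s_t-s_{t-1}=\delta\gamma^{-t}\ge\delta/q$. Also, $N\ge(\ln q)/\delta$. Consequently,

$$\text{an interval of length } l\ge\delta \text{ contains } s_t \text{ for at most } 2lq/\delta=O(lN) \text{ periods } t<N. \tag{7}$$

Moreover,

$$S=1+\frac{\gamma^N-1}{\delta q}\le2+\frac{q-1}{\delta q}\le N\big(1/\rho_\infty+O(\varepsilon)\big). \tag{8}$$

*Words in the language.* Let $\mu_i(s)$ be the $i$-th answer of a winning strategy when the coins are read from the digits of $s$. It depends only on the first $(i-1)w$ digits. Let $P_i$ consist of $s^*$ and the multiples of $2^{-(i-1)w}$ in $[0,1]$, and define

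$$u_i(s)=\min\{\mu_i(s),\ C_i\operatorname{dist}(s,P_i)\}.$$

This function is $C_i$-Lipschitz and vanishes at $0$ and at $s^*$. Set $a^t=g_t\,\psi(s_t,u(s_t))$, which starts at $a^0$ and ends at $a^*$.

Divided by $g_t$, the bills of the row and clock customers are constant. Those of the speed customers become

$$C_i(1-s_t)+u_i(s_t)\qquad\text{and}\qquad C_i(1-s_t)+1-u_i(s_t),$$

which are nonincreasing. So Lemma 2 applies.

A period $t\ge1$ is solved unless $s_t$ is within $\varepsilon$ of $s^*$ or within $1/C_i$ of some $P_i$. The intervals around the points of the sets $P_i$ have total length at most

$$\sum_{i=1}^R3\cdot2^{(i-1)w}\cdot\frac2{C_i}=48R\,2^{-w}\le\varepsilon .$$

By (7), all but $O(\varepsilon N)$ periods are solved. Hence

$$\mathrm{OPT}\ge GN(1-O(\varepsilon)). \tag{9}$$

*Words outside the language.* Take any implementation, and put $\hat a^t=a^t/\gamma^t$ for $t<N$. For a row or clock customer $j$, the sequence $p^t(j)/\gamma^t$ is nonincreasing. It starts at $p^0(j)$ and ends at $qp^0(j)/\gamma^N\ge(1-\delta)p^0(j)$. Thus

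$$|A_i\hat a^t-e_i|\le\delta e_i\quad\text{for all } i,\qquad |\hat a^t_\sigma-s_t|\le\delta . \tag{10}$$

Call $t$ *rich* if $\Lambda(p^t)$ passes more than $\varepsilon G$ tests. Period $N$ is not rich. In a rich period, $\Lambda(p^t)$ contains $o$ and a literal of more than $(1-\eta)k$ code bits. For each of these literals $\ell$, Lemma 1 gives $\hat a^t_{\bar\ell}\le1/M$.

By (10) and Fact 3, there is a point of $Q$ within distance $2^{-D-3}$ of $\hat a^t$ at which all these coordinates $\bar\ell$ vanish. By (6), its code bits are Boolean. Let $u^t$ and $c^t$ be its answers and digits. They make $\Phi$ equal to 1, and

$$-2^{-D-2}\le s_t-\sum_{i=1}^D2^{-i}c^t_i\le2^{-D}+2^{-D-2}. \tag{11}$$

Suppose that $t<t'$ are rich and that $c^t$ and $c^{t'}$ agree in their first $iw-1$ digits. Then (11) gives $s_{t'}-s_t\le2^{2-iw}$. Constraint 1 for the first speed customer yields

$$\hat a^{t'}_{u_i}-\hat a^t_{u_i}\le C_i(s_{t'}-s_t)\le\tfrac12 ,$$

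and the second speed customer gives the same bound for $\bar u_i$. Allowing for the two errors of at most $2^{-D-3}$, we get $|u_i^{t'}-u_i^t|<1$. So $u_i^{t'}=u_i^t$.

In rich periods, therefore, $u_i^t$ is a function of the first $iw-1$ digits of $c^t$. Extend these functions arbitrarily to all digit strings. Once the digits other than $c_w,c_{2w},\dots,c_{Rw}$ are fixed, the functions form a strategy. By Fact 1, at most $\varepsilon2^D$ strings $c$ occur in rich periods.

By (7) and (11), each string occurs in $O(2^{-D}N)$ rich periods. So only $O(\varepsilon N)$ periods are rich. Summing (4) and using (8), we obtain

$$\mathrm{OPT}\le GN\big(1/\rho_\infty+O(\varepsilon)\big). \tag{12}$$

For small $\varepsilon$, the ratio of (9) to (12) exceeds $\alpha$. □

## 4 Maximize total revenue exactly

In the exact problem, a loss in a single period matters. This allows us to pass a whole machine configuration from each period to the next. The notation of the constructions in Section 3 is no longer in force.

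**Theorem 5.** *Deciding whether OPT is at least a given number is NEXP-complete. Hardness holds already for regular instances with $N=t_q$ and the number $\Pi^0+N\Pi^*$.*

*Proof.* For membership, guess a set $W^t$ of customers for every period. Maximize $\sum_t\sum_{j\in W^t}p^t(j)$ subject to Constraints 1 and 2 and to $p^t(j)\le b_j$ for $j\in W^t$. This is a linear program of exponential size, and OPT is its largest value over all guesses. In particular, the optimum is attained.

*The machine.* Fix a nondeterministic one-tape machine that runs in exponential time. We assume that it accepts by erasing its tape and entering one fixed state. Number its tape symbols $0,\dots,s-1$, with blank $0$, and encode a word $a_1a_2\cdots$ by $\sum_ia_i(2s)^{-i}\in[0,\frac12]$.

A configuration becomes a point of $[0,1]^3$. One coordinate names the state and the scanned symbol. The other two, $x$ and $y$, encode the left and right parts of the tape, read outwards from the head. A move that writes $a'$, goes right and finds $a$ maps $(x,y)$ to

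$$\big((a'+x)/(2s),\ 2sy-a\big).$$

The condition $0\le2sy-a\le\frac12$ determines $a$. Left moves are symmetric. Hence there are fixed polytopes $P_1,\dots,P_r\subseteq[0,1]^3\times[0,1]^3$, one of which is the identity relation, with the following property. For a configuration $u$, we have $(u,v)\in\bigcup_iP_i$ exactly when $v=u$ or $v$ is a successor of $u$.

Let $\zeta^0$ and $\zeta^*$ be the initial and the accepting configuration. Choose $N=2^k-1\ge3$ larger than the running time, with $k$ polynomial in the input length. Set $\delta=N^{-2}$.

*Frames.* We define a polytope $Q$. It has coordinates $\beta_0,\dots,\beta_{k-1}$ and $\mu_{i\pi}$, for $i\le r$ and $\pi\in\{0,1\}$. Each lies in $[0,1]$ and has a complementary coordinate. We call these coordinates and their complements *switches*, and let $2Z$ be their number. Further coordinates $\tau$, $u_{i\pi}$ and $v_{i\pi}$ satisfy the linear conditions

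$$\tau=\sum_l2^l\beta_l,\qquad \sum_{i,\pi}\mu_{i\pi}=1,\qquad \sum_i\mu_{i1}=\beta_0,\qquad (u_{i\pi},v_{i\pi})\in\mu_{i\pi}P_i .$$

Write $\mu_\pi$, $u_\pi$ and $v_\pi$ for the sums over $i$. For each $\pi$ there is a *register* of six more coordinates, equal to

$$\big(v_\pi,\ \mu_\pi\mathbf 1-v_\pi\big)+\gamma\big(u_{1-\pi},\ \mu_{1-\pi}\mathbf 1-u_{1-\pi}\big)+\mu_{1-\pi}\mathbf 1 .$$

A *frame* is a point of $Q$ whose switches are all 0 or 1. A frame has an integer $\tau$, of parity $\pi$ say, and carries one pair $(u,v)\in\bigcup_iP_i$. Its register $\pi$ holds $(v,\mathbf 1-v)$. Its other register holds $\gamma(u,\mathbf 1-u)+\mathbf 1$. We call $\tau$ and the twelve register coordinates *slow*.

As before, write $Q=\{p\ge0:Ap=e\}$ with $A\ge0$. We keep among the rows an equation $\sum_lp_l=U$, and the $Z$ equations stating that complementary switches sum to 1.

*The market.* The item types are the coordinates of $Q$. Let $M=2Z/\delta$, and choose $F>13U+Z/\delta$ with $\delta F\ge\max\{M\|e\|_\infty,U\}$. The customers are as follows.

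| Customer | Bill | Valuation |
|---|---|---|
| one per row $i$ | $F+MA_ip$ | $F+Me_i$ |
| one per slow coordinate $l$ | $1/\delta+p_l$ | $1/\delta+U$ |
| balancing customer | $F+\sum_{l\text{ not slow}}p_l$ | $F+U$ |
| one per switch $l$ | $1/\delta+p_l$ | $1/\delta$ |

All frames have the same revenue $C$. We claim that every other price vector earns less.

The valuations sum to $C+13U+Z/\delta$, so the revenue is below $C$ if a row customer loses. Otherwise $Ap\le e$, and the slow and balancing customers win as well. If $Z'$ switches have price zero, the revenue is then

$$C-M\|e-Ap\|_1-\Big(U-\sum_lp_l\Big)+\frac{Z'-Z}{\delta}.$$

If two complementary switches are both zero, then $\|e-Ap\|_1\ge1$, and the revenue is at most $C-M+Z/\delta<C$. If not, then $Z'\le Z$. The revenue is then at most $C$, with equality only at a frame. This proves the claim.

Let $p^*$ be a frame with $\tau=N$ and $u=v=\zeta^*$. In $p^0$, let register 0 hold $(\zeta^0,\mathbf 1-\zeta^0)$, and let all other prices be zero. Then $p^0$ is coordinatewise below a frame with $\tau=0$ and $u=v=\zeta^0$, and its switches are zero. So every customer wins at $p^0$.

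Among $p^0$ and the frames, the bill of a row, balancing or switch customer varies by a factor of at most $\gamma$. For sequences of these vectors, Constraint 1 therefore reduces to

$$p_l^t\le\gamma p_l^{t-1}+1\qquad\text{for all slow } l. \tag{13}$$

The customers of the register coordinates have ratio $p^*(j)/p^0(j)\le\gamma^2$, and the customer of $\tau$ has ratio $1+\delta N$. Since

$$\gamma^2\le\gamma^{N-1}\le\frac1{1-\delta(N-1)}<1+\delta N\le\gamma^N,$$

the instance is regular and $t_q=N$.

*Correctness.* The revenue $\Pi^0+N\Pi^*$ is reached exactly when $p^1,\dots,p^N$ are frames that satisfy (13) and end in $p^*$.

In such a sequence, $\tau$ is an integer of size at most $N$. As $\delta N<1$, it rises by at most 1 per period. It runs from $0$ to $N$, so it equals $t$ in period $t$.

Let $(u^t,v^t)$ be the pair carried in period $t$, and put $v^0=\zeta^0$. For the register with the parity of $t-1$, condition (13) reads

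$$\gamma(u^t,\mathbf 1-u^t)+\mathbf 1\le\gamma(v^{t-1},\mathbf 1-v^{t-1})+\mathbf 1 .$$

This is equivalent to $u^t=v^{t-1}$. The other register has entries at most 1 in period $t$, so it satisfies (13) automatically.

Such a sequence of frames thus describes a computation from $\zeta^0$ to $\zeta^*$, padded with idle steps. Conversely, every accepting computation gives such a sequence. □

Since NP $\ne$ NEXP by the nondeterministic time hierarchy theorem, we obtain a lower bound without any complexity assumption.

**Corollary 1.** *With the horizon in binary, the decision version of Problem 2 has no polynomial time algorithm. Nor can it be reduced in polynomial time to mixed integer linear programming.*

## 5 Conclusion

On regular instances with arbitrarily many item types, the straight line algorithm has the best worst-case guarantee that a polynomial time algorithm can have, unless P = NP. Beating its factor $\rho$ is NP-hard for each fixed choice of the parameters, and beating $q\ln q/(q-1)$ is PSPACE-hard when $\delta$ and the horizon are in binary. The exact problem with a binary horizon is NEXP-complete. For fixed $\delta$, local search can lose a factor linear in $q$, whereas the straight line loses only a logarithmic one.

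Our reductions use many item types and demands of very different magnitudes, so they do not apply to constant $m$ or to demands in $\{0,1\}$. We also leave open whether the approximation problem of Theorem 4 belongs to PSPACE, and what the threshold is when every customer is in the target market.
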